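# OPTIMAL PERTURBATIONS FOR SALIENCY ESTIMATION ON EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many black-box saliency methods evaluate a model at perturbed inputs and fit a map with small total variation on a graph of features. Since evaluations are expensive, it is natural to tailor the perturbations to the graph. We prove that, for uniform recovery, this gains at most a constant factor on any graph. Take a weighted graph on $p$ features and a budget $n\ge p^\alpha$, with $p$ large. Suppose that some scheme with $n$ evaluations, possibly adaptive, recovers all maps of unit total variation with Euclidean error $\delta$. Then $(1+\varepsilon)n$ independent Gaussian perturbations and a linear program achieve error $C(\alpha,\varepsilon)\delta$. For any loss given by a graph Laplacian plus a nonnegative diagonal matrix, the same holds when the covariance of the perturbations is the matrix of the loss. We obtain these results by characterizing the Gelfand widths of the total variation ball of every graph. The proof combines a maximum principle with the localization of electrical flows.

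## 1 INTRODUCTION

Model-agnostic explanations are computed from evaluations of a model near an input of interest (Ribeiro et al., 2016). For images, a total variation (TV) penalty encodes the expectation that salient pixels form regions (Fong & Vedaldi, 2017). Luo, Barut & Jin (2021) placed this approach in a statistical framework through the linearly estimated gradient (LEG). They observed that their error bound depends on the covariance of the perturbations, and proposed to replace independent noise by noise whose covariance is essentially the Laplacian of the pixel grid. This raises a general question: given a graph of features, which perturbations are best, and how many are needed?

For a locally linear model this is a question about compressed sensing. The best possible uniform error is a Gelfand width of the TV ball. It is known up to constants for special graphs such as the star, whose ball is the $\ell_1$ ball (Kashin, 1977; Garnaev & Gluskin, 1984). For grids, Needell & Ward (2013) and Cai & Xu (2015) gave recovery guarantees that are optimal up to logarithms; see the survey of Krahmer et al. (2017).

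A second line of work analyzes Gaussian measurements through Gaussian widths and denoising (Gordon, 1988; Donoho et al., 2013; Amelunxen et al., 2014). It does not exclude better designs. A third line compares random sections of a convex body with its best sections (Giannopoulos et al., 2005; Vershynin, 2006; Litvak et al., 2006). These comparisons apply to all symmetric bodies, but lose at least a power of $p/n$. Some loss is necessary, even for ellipsoids (Hinrichs et al., 2021).

In this work we show that the polynomial loss disappears for every graph. Our main contributions are as follows:

- We prove that Gaussian perturbations drawn without knowledge of the penalty graph match the best scheme designed for it. The error grows by a factor of order $\sqrt{\log p/\log n}$ at most, which is a constant for $n\ge p^\alpha$.

- We express the optimal error through the amount of TV regularization needed to flatten white noise. This quantity can be estimated by convex programming.

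- We show that the loss should determine the covariance. The scheme of Luo et al. is optimal for recovering differences between neighbouring scores. For the scores themselves independent noise is optimal, and their scheme is polynomially worse.

Section 2 defines the problem and Section 3 describes the Gaussian scheme. Section 4 states the results and Section 5 gives examples. Proofs are in the Appendix.

### 1.1 NOTATION

We write $A^+$ for the pseudo-inverse of a matrix $A$, and $|A|$ for the matrix of absolute values of its entries. For positive semidefinite $H$, let $\|b\|_H^2=b^THb$. The letter $g$ denotes a standard Gaussian vector. The constants $c,C>0$ are universal and may change from line to line. Throughout, $p\ge3$.

## 2 PERTURBATION SCHEMES AND THEIR ERROR

Let $f$ be a model and $x_0\in\mathbb R^p$ an input. A perturbation scheme is a matrix $Z$ with rows $z_i^T$. It produces the data $\tilde y_i=f(x_0+z_i)-f(x_0)$. A saliency map is a vector $\gamma$ with $\tilde y\approx Z\gamma$. For a linear model, $\gamma$ is the gradient and equality holds.

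**Definition 1.** *A difference matrix is a matrix with $p$ columns whose rows have the form $a(e_i-e_j)^T$ or $ae_i^T$, with weights $a>0$. It is simple if no two rows are proportional.*

Thus a difference matrix is the incidence matrix of a weighted graph with one extra vertex, whose value is fixed at zero. A simple one has at most $p^2$ rows.

We fix two simple difference matrices. The matrix $D$ defines the penalty $\|D\gamma\|_1$. The matrix $Q$, with $q$ rows, defines the loss $\|Q(\hat\gamma-\gamma)\|_2$. The two graphs need not be related. The main case is $Q=I$, which gives the Frobenius error for images.

**Definition 2.** *The radius of a scheme and the Gelfand width are*

$$\rho(Z)=\sup\{\|Qx\|_2: Zx=0,\ \|Dx\|_1\le1\},\qquad d_n=\inf_{Z\in\mathbb R^{n\times p}}\rho(Z).$$

The following standard fact makes $d_n$ the benchmark for all procedures.

**Lemma 1.** *Consider a deterministic procedure that makes $n$ evaluations, each of which may depend on earlier answers, and returns $\hat\gamma$. The supremum of $\|Q(\hat\gamma-\gamma)\|_2$ over linear models with $\|D\gamma\|_1\le1$ is at least $d_n$.*

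The lemma also covers a randomized procedure if, for some draw of its randomness, the guarantee holds for all models at once. This is the relevant guarantee when a set of perturbations is stored and reused.

## 3 GAUSSIAN PERTURBATIONS AND DENOISING

**Definition 3** (Matched scheme). *The matched scheme with $N$ evaluations has independent rows $z_i\sim\mathcal N(0,Q^TQ)$. For a tolerance $\nu\ge0$, the estimate $\tilde\gamma$ is any solution of*

$$\min_x\|Dx\|_1\quad\text{s.t.}\quad\|\tilde y-Zx\|_2\le\nu\sqrt N.\tag{1}$$

The perturbations do not depend on $D$. For $\nu=0$, equation 1 is a linear program.

**Definition 4** (Flattening level). *Let*

$$\mathcal C_\lambda=\{h\in\mathbb R^q: Q^Th=D^TF\text{ for some }F\text{ with }\|F\|_\infty\le\lambda\},$$

$$\lambda(m)=\inf\{\lambda\ge0:\mathbb E\,\mathrm{dist}(g,\mathcal C_\lambda)^2\le m\}.$$

For $Q=I$, the set $\mathcal C_\lambda$ consists of the demands that can be routed by a flow $F$ of congestion at most $\lambda$. By convex duality, $\mathrm{dist}(g,\mathcal C_\lambda)=\|Q\hat x\|_2$, where $\hat x$ minimizes $\frac12\|g-Qx\|_2^2+\lambda\|Dx\|_1$. So $\lambda(m)$ is the penalty at which denoised white noise retains expected energy $m$.

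The next lemma is a routine consequence of Gordon's theorem.

**Lemma 2.** *Let $0<\varepsilon\le1$, $N\ge1024/\varepsilon^2$ and $m\le(1-\varepsilon/4)N$, with $\lambda(m)<\infty$. With probability at least $1-e^{-c\varepsilon^2N}$, the matched scheme satisfies*

$$\|Qx\|_2\le\frac{32}{\varepsilon\sqrt N}\max\{\lambda(m)\|Dx\|_1,\ \|Zx\|_2\}\qquad\text{for all }x.$$

## 4 THEORETICAL ANALYSIS AND IMPLEMENTATION

### 4.1 OPTIMALITY

Our only condition concerns the budget. Nothing is assumed about the degrees, weights, spectra or connectivity of the graphs.

**Assumption 1.** *We have $0<\varepsilon\le1$, $d_n<\infty$ and $C_0\,\varepsilon^{-3}\log^8p\le n\le p$, where $C_0$ is a sufficiently large universal constant.*

**Theorem 1.** *Under Assumption 1, let $Z$ be the matched scheme with $N\ge(1+\varepsilon)n$ evaluations. Put*

$$\delta_N=C\varepsilon^{-3/2}\sqrt{\frac{\log p}{\log n}}\,\sqrt{\frac nN}\;d_n .$$

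*With probability at least $1-e^{-c\varepsilon^2N}$,*

$$\|Qx\|_2\le\max\Big\{\delta_N\|Dx\|_1,\ \frac{32}{\varepsilon\sqrt N}\|Zx\|_2\Big\}\qquad\text{for all }x.\tag{2}$$

*In particular, $\rho(Z)\le\delta_N$.*

Theorem 1 follows from Lemma 2 and the first inequality below, which is a lower bound for all schemes.

**Theorem 2.** *Under Assumption 1,*

$$c\sqrt{\frac{\varepsilon\log n}{\log p}}\cdot\frac{\lambda((1+\varepsilon)n)}{\sqrt n}\ \le\ d_n\ \le\ \frac{32}{\varepsilon}\cdot\frac{\lambda((1-\varepsilon)n)}{\sqrt n}.$$

The proof starts from duality. A good scheme splits every demand $h$ into a measured part and a flow of small congestion. We study the cost of routing this flow together with Gaussian noise of variance $t$. The cost grows with $t$ at a rate given by the trace of a Green's function. All measured parts lie in one $n$-dimensional space, and this bounds the trace in terms of $n$ and the curvature of the cost in $h$. A maximum principle then bounds the cost of routing the noise alone.

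Theorem 1 also controls nonlinear models and approximately sparse differences. Let $\sigma_s(\gamma)$ be the $\ell_1$ norm of $D\gamma$ after its $s$ entries of largest magnitude are removed.

**Corollary 1.** *Suppose that equation 2 holds. Let $s\ge0$ be an integer with $4\delta_N\sqrt s\,\|Dx\|_2\le\|Qx\|_2$ for all $x$; the value $s=0$ is always allowed. For every model $f$ and every $\gamma$ with $\|\tilde y-Z\gamma\|_2\le\nu\sqrt N$,*

$$\|Q(\tilde\gamma-\gamma)\|_2\le\max\{4\delta_N\sigma_s(\gamma),\ 64\nu/\varepsilon\}.$$

For $n\ge p^\alpha$, fixed $\varepsilon$ and large $p$, the results have three implications.

1. Tailoring to the graph, adaptivity and unlimited computation together gain at most a constant factor in uniform error and a factor $1+\varepsilon$ in evaluations.

2. By a union bound, one draw of perturbations is optimal in this sense for any prescribed family of $e^{c\varepsilon^2N}$ penalty graphs. The graph may therefore change from image to image.

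3. Gelfand widths of graphs decay at least at the Monte Carlo rate: $d_N\le C\alpha^{-1/2}\sqrt{n/N}\,d_n$ for $N\ge2n$.

### 4.2 CHOICE OF THE COVARIANCE

Luo et al. draw perturbations with covariance proportional to

$$\Sigma=D^TD+p^{-1}1_p1_p^T.\tag{3}$$

Their scheme can be written as $Z=\Gamma D+p^{-1/2}g1_p^T$, with $\Gamma$ an independent standard Gaussian matrix. Projecting the data onto $g^\perp$ gives the matched scheme for $Q=D$ with one evaluation fewer. By Theorem 1, their scheme is therefore optimal for the loss $\|D(\hat\gamma-\gamma)\|_2$ on every graph.

For the Frobenius loss the matched covariance is the identity. Section 5.2 shows that the two choices are far from interchangeable.

### 4.3 IMPLEMENTATION DETAILS

The bounds of Theorem 2 can be evaluated before the model is queried. Draw one vector $g$, and find by bisection the least $\lambda$ with $\mathrm{dist}(g,\mathcal C_\lambda)^2\le m$. Each step is a quadratic program. The distance is 1-Lipschitz in $g$. Hence, for $m\ge C/\varepsilon^2$, Gaussian concentration places the result between $\lambda((1+\varepsilon)m)$ and $\lambda((1-\varepsilon)m)$ with probability at least $1-2e^{-c\varepsilon^2m}$.

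## 5 EXAMPLES

Throughout this section $Q=I$ and $p$ is large.

### 5.1 THE STAR AND THE GRID

For $D=I$ we have $\mathbb E\,\mathrm{dist}(g,\mathcal C_\lambda)^2=p\,\mathbb E(|g_1|-\lambda)_+^2$. Hence $\lambda(m)\asymp\sqrt{\log(p/m)}$ for $m\le p/2$. For $p^\alpha\le n\le p/4$, Theorem 2 returns the Garnaev–Gluskin order $\sqrt{\log(p/n)/n}$.

For the square grid, let $S_R$ be the maximum of $\sum_{v\in A}g_v/|\partial A|$ over connected sets $A\subset\{-R,\dots,R\}^2$ containing the origin. Here $\partial A$ is the edge boundary in $\mathbb Z^2$. Ding & Wirth (2023, Theorem 1.6) show that $\mathbb ES_R\ge c\log^{3/4}R$ for $R\ge3$.

Every $h\in\mathcal C_\lambda$ has $\sum_{v\in A}h_v\le\lambda|\partial A|$, and $|\partial A|^2\ge|A|$. So a box of radius $R$ contributes at least $(S_R-\lambda)_+^2$ to $\|g-h\|_2^2$. Taking $2n$ disjoint boxes with $R\asymp\sqrt{p/n}$ gives $\lambda(2n)\ge\mathbb ES_R-1$. Thus

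$$d_n\ge c\sqrt{\alpha/n}\,\log^{3/4}(p/n)\qquad\text{for }p^\alpha\le n\le cp.$$

Theorem 2 therefore detects even fractional powers of the logarithm. In particular, the logarithmic factor in the error bound of Needell & Ward (2013, Theorem A) cannot be removed entirely.

### 5.2 SENSITIVITY TO THE COVARIANCE AND TO THE PENALTY

**Proposition 1.** *On the square grid, let $Z$ have $N\le p/2$ independent centred Gaussian rows with the covariance in equation 3. Then $\rho(Z)\ge c$ with probability at least $1-2e^{-cp}$.*

For comparison, the columns of $D^+$ on the grid have norm at most $C\sqrt{\log p}$ (Hütter & Rigollet, 2016). The flow $D^{+T}g$ then shows that $\lambda(2)\le C\log p$. By Lemma 2, independent noise achieves $\rho(Z)\le C\log p/\sqrt N$.

The graph structure of the penalty is essential. Write $x=(x_1,x')$. Kashin's theorem gives a matrix $D$ with at most $2p$ rows such that $\|x'\|_2\le\|Dx\|_1\le C\|x'\|_2$. Measuring $x_1$ gives $d_n\le1$. However, for $N\le p/2$ the kernel of a standard Gaussian $Z$ contains, with high probability, a vector with $x_1=1$ and $\|x'\|_2\le C\sqrt{N/p}$. Its radius is then at least $c\sqrt{p/N}$.

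## 6 DISCUSSION

We have shown that a Gaussian scheme matched to the loss is optimal, up to constants, for every graph penalty and every polynomial budget. Some questions remain. We do not know whether the factor $\sqrt{\log p/\log n}$ is needed when $n=p^{o(1)}$, or whether Theorem 1 holds for arbitrary quadratic losses. Our optimality statements concern guarantees that are uniform over models. They do not cover randomized guarantees for one fixed model, or the statistical rate when the nonlinear residual dominates.

# A APPENDIX

Theorems 1 and 2 use two published results.

**Gordon's theorem** (Gordon, 1988). Let $S$ be a subset of the unit sphere and $\Gamma$ a standard Gaussian matrix with $N$ rows. For $\tau>0$, with probability at least $1-e^{-\tau^2/2}$,

$$\inf_{v\in S}\|\Gamma v\|_2\ge\sqrt{N-1}-\mathbb E\sup_{v\in S}\langle g,v\rangle-\tau.$$

**Localization** (Schild, Rao & Srivastava, 2018). For any difference matrix $A$, the projection $\Pi=AA^+$ satisfies

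$$\big\||\Pi|\big\|_{2\to2}\le\ell:=C\log^2p,\tag{4}$$

whatever the weights. We take $\ell\ge1$.

Here $\Pi$ is the transfer impedance matrix of the weighted graph. Deleting the column of the extra vertex does not change it. Disconnected graphs give block-diagonal matrices, and merging parallel edges does not change the norm in equation 4.

Three devices below are also borrowed. Exponential penalties on congestion are standard in flow algorithms (Sherman, 2013). Lemma 5 is a weighted form of the rank bound for perturbed identity matrices (see Alon, 2009). The comparison in Section A.3 is in the spirit of Burkholder's (1984) method.

## A.1 A SMOOTH ROUTING COST

Let $\theta=20\log p$ and $\mathcal R=\mathrm{range}(D^T)+\mathrm{range}(Q^T)$. For $r\in\mathcal R$ define

$$\phi(F)=e^{-3\theta}\sum_e\cosh(\theta F_e),\qquad\Psi(r)=\min\Big\{\phi(F)+\tfrac12\|\xi\|_2^2: D^TF+Q^T\xi=r\Big\}.$$

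The objective is strictly convex and coercive, so there is a unique minimizer $(F(r),\xi(r))$. The function $\Psi$ is even and convex. Since $e^\theta=p^{20}$,

$$\|F\|_\infty\le2\ \Rightarrow\ \phi(F)\le p^{-18},\qquad\quad\Psi(r)\le p^4\ \Rightarrow\ \|F(r)\|_\infty\le4.\tag{5}$$

Let $W=\nabla^2\phi(F(r))$. This is the diagonal matrix with entries $W_e=\theta^2e^{-3\theta}\cosh(\theta F(r)_e)$, so $\operatorname{tr}W\le\theta^2\Psi(r)$.

**Lemma 3.** *The function $\Psi$ is smooth on $\mathcal R$, with Hessian $H=H(r)=(D^TW^{-1}D+Q^TQ)^+$. For all $X$ and $\zeta$,*

$$\|D^TX+Q^T\zeta\|_H^2\le X^TWX+\|\zeta\|_2^2.\tag{6}$$

*In particular, $QHQ^T\preceq I$. Moreover, $H=\sum_iy_iy_i^T$ for vectors $y_i$ that depend continuously on $r$ and satisfy*

$$\sum_i\|Dy_i\|_1^2\le\ell^2\theta^2\Psi(r).\tag{7}$$

*Proof.* The minimizer is characterized by $\nabla\phi(F)=Dy$ and $\xi=Qy$ for a unique $y\in\mathcal R$, and $y=\nabla\Psi(r)$. Thus $\nabla\Psi$ is the inverse of the smooth map

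$$y\mapsto D^T(\nabla\phi)^{-1}(Dy)+Q^TQy.$$

The Jacobian of this map is $A^TA$, where $A$ is obtained by stacking $W^{-1/2}D$ on $Q$. It is positive definite on $\mathcal R$, so the inverse function theorem gives the first claim.

Put $\Pi=AA^+=AHA^T$. We have $D^TX+Q^T\zeta=A^T(W^{1/2}X,\zeta)$. The left side of equation 6 therefore equals $\|\Pi(W^{1/2}X,\zeta)\|_2^2$, which proves that inequality.

Let $y_i$ be the columns of $A^+$. Then $H=\sum_iy_iy_i^T$ and $(Dy_i)_e=\sqrt{W_e}\,\Pi_{ei}$. Let $w$ have entries $\sqrt{W_e}$ on the rows of $D$ and zeros on the rows of $Q$. Then $\|Dy_i\|_1=(|\Pi|w)_i$. Since $A$ is a difference matrix, equation 4 bounds the sum of squares by $\ell^2\operatorname{tr}W$. Continuity holds because $A$ has constant rank. $\square$

Write $\Delta(r',r)=\Psi(r')-\Psi(r)-\langle\nabla\Psi(r),r'-r\rangle\ge0$. For one large step, $\Delta$ can be smaller than its quadratic approximation by a factor of order $\theta$. The next lemma shows that summing over geometrically spaced scales loses nothing more.

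**Lemma 4.** *Let $J\le\theta$ and $\tau_j=2^{-j}\theta^{-1/2}$. If $\Psi\le p^4$ at $r,r_1,\dots,r_J$, then*

$$\Big\|\sum_{j=1}^J\frac{r_j-r}{\tau_j}\Big\|_{H(r)}^2\le192\,\theta\sum_{j=1}^J\frac{\Delta(r_j,r)}{\tau_j^2}.$$

*Proof.* Put $X_j=F(r_j)-F(r)$ and $\zeta_j=\xi(r_j)-\xi(r)$. By equation 5, $\|X_j\|_\infty\le8$. The optimality conditions at $r$ give

$$\Delta(r_j,r)=\phi(F(r)+X_j)-\phi(F(r))-\langle\nabla\phi(F(r)),X_j\rangle+\tfrac12\|\zeta_j\|_2^2.$$

For real $a$ and $b$,

$$\cosh(a+b)-\cosh a-b\sinh a\ge(e^{-|b|}-1+|b|)\cosh a\ge\tfrac13\min(b^2,|b|)\cosh a.$$

With $\psi(x)=\min(x^2,|x|/\theta)$, it follows that

$$\Delta(r_j,r)\ge\tfrac13\sum_eW_e\,\psi(X_{j,e})+\tfrac12\|\zeta_j\|_2^2.\tag{8}$$

Now take numbers $x_j\in[-8,8]$. Call $j$ small if $|x_j|\le1/\theta$, and large otherwise. By Cauchy–Schwarz,

$$\Big(\sum_{\rm small}\frac{x_j}{\tau_j}\Big)^2\le J\sum_{\rm small}\frac{\psi(x_j)}{\tau_j^2}.$$

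Since $\sum_{i\le j}\tau_i^{-1}\le2\tau_j^{-1}$,

$$\Big(\sum_{\rm large}\frac{x_j}{\tau_j}\Big)^2\le2\sum_{j\text{ large}}\frac{|x_j|}{\tau_j}\sum_{i\le j}\frac8{\tau_i}\le32\,\theta\sum_{\rm large}\frac{\psi(x_j)}{\tau_j^2}.$$

Together these give $(\sum_jx_j/\tau_j)^2\le64\,\theta\sum_j\psi(x_j)/\tau_j^2$.

Apply equation 6 with $X=\sum_jX_j/\tau_j$ and $\zeta=\sum_j\zeta_j/\tau_j$. Bound each $X_e^2$ by the scalar inequality, and bound $\|\zeta\|_2^2$ by $J\sum_j\|\zeta_j\|_2^2/\tau_j^2$. Equation 8 finishes the proof. $\square$

## A.2 A TRACE BOUND

**Lemma 5.** *Let $\mu$ be a finite measure on $\mathbb R^p$ with finite second moments. Suppose that $H=\int yy^Td\mu$ satisfies $QHQ^T\preceq I$, and that $\int\|Dy\|_1^2\,d\mu\le\kappa$. Let $V\subset\mathbb R^p$ be a subspace of dimension at most $n$, and let $h\in\mathbb R^q$. Assume that for every unit vector $\omega\perp h$ there is $\beta_\omega$ with*

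$$v_\omega:=Q^T\omega+D^T\beta_\omega\in V,\qquad\|\beta_\omega\|_\infty\le\eta,\qquad\|D^T\beta_\omega\|_H\le a.$$

*Then*

$$\sqrt{\operatorname{tr}(QHQ^T)}\le1+(1+a)\sqrt n+\eta\sqrt\kappa.$$

*Proof.* Choose a basis $v_1,v_2,\dots$ of $V$ that is orthogonal for $H$, with each $\|v_i\|_H\in\{0,1\}$. Put $k(y)^2=\sum_i\langle v_i,y\rangle^2$, so that $\int k^2d\mu\le n$. The basis vectors of norm zero annihilate $\mu$-almost every $y$. For such $y$, Cauchy–Schwarz gives $|\langle v,y\rangle|\le\|v\|_Hk(y)$ for all $v\in V$.

Let $\hat h=h/\|h\|_2$, or $\hat h=0$ if $h=0$. We have $\|v_\omega\|_H\le1+a$ and $\langle\omega,Qy\rangle=\langle v_\omega,y\rangle-\langle\beta_\omega,Dy\rangle$. Split $Qy$ into its components along $h$ and orthogonal to $h$. For almost every $y$ this gives

$$\|Qy\|_2\le|\langle\hat h,Qy\rangle|+(1+a)k(y)+\eta\|Dy\|_1.$$

Take norms in $L^2(\mu)$. $\square$

## A.3 PROOF OF THEOREM 2

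The upper bound is Lemma 2 with $N=n$. For the lower bound, fix $\delta>d_n$ and an $n\times p$ matrix $Z$ with $\rho(Z)\le\delta$. We prove that

$$\lambda((1+2\varepsilon)n)\le C\delta\sqrt{\frac{n\log p}{\varepsilon\log n}}.\tag{9}$$

The theorem follows by letting $\delta\downarrow d_n$ and replacing $\varepsilon$ by $\varepsilon/2$, after enlarging $C_0$.

Replacing $D$ by $\delta D$, we may assume $\delta=1$. Then $\|Qx\|_2\le\|Dx\|_1$ on $\ker Z$. Let $V$ be the row space of $Z$.

**Step 1: parameters.** Set

$$J=\Big\lfloor\frac{\log_2n}{16}\Big\rfloor,\qquad\tau_j=\frac{2^{-j}}{\sqrt\theta},\qquad\eta=\frac4{\tau_J},\qquad t_1=\frac{\varepsilon J}{2^{15}n\theta}.$$

We have $\eta^2\ell^2\theta^2\le Cn^{1/8}\log^7p$. For large $C_0$, Assumption 1 gives

$$1\le J\le\theta,\qquad J\ge c\log n,\qquad1\le\eta^2\ell^2\theta^2\le\frac{\varepsilon^2n}{100},\qquad2p^{-5}\le t_1\le\frac{1}{2^{15}n}.\tag{10}$$

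**Step 2: the value function.** For $\|h\|_2\le2$ let

$$\mathcal K(h)=\{D^TF:\|F\|_\infty\le2,\ Q^Th+D^TF\in V\}.$$

This set is nonempty. Indeed, $Dx\mapsto-\langle h,Qx\rangle$ is a well-defined functional on $D(\ker Z)$, of norm at most 2 with respect to $\ell_1$. A Hahn–Banach extension provides $F$. Each $\mathcal K(h)$ is compact, and the set of pairs $(h,r)$ with $r\in\mathcal K(h)$ is convex.

Define

$$\Psi_t(r)=\mathbb E\,\Psi(r+\sqrt t\,Q^Tg),\qquad u(h,t)=\min_{r\in\mathcal K(h)}\Psi_t(r).$$

The function $\Psi_t$ is finite, even and convex. By Lemma 3 and Gaussian integration by parts,

$$2\,\partial_t\Psi_t(r)=\mathbb E\operatorname{tr}\big(QH(r+\sqrt t\,Q^Tg)Q^T\big)\in[0,q].\tag{11}$$

This derivative is continuous in $(r,t)$ by dominated convergence. The function $u$ is convex in $h$ and uniformly Lipschitz in $t$. It is therefore jointly continuous for $\|h\|_2<2$.

**Step 3: the barrier.** Put

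$$B(h,t)=\exp\Big(\theta\Big(\|h\|_2^2+\frac t{4t_1}-\frac12\Big)\Big),\qquad U(h,t)=\frac{(1+\varepsilon)nt}2+B(h,t).$$

We claim that

$$u(h,t)<U(h,t)\qquad\text{for }\|h\|_2\le2,\ 0\le t\le t_1.\tag{12}$$

By equation 5, $u(h,t)\le p^{-18}+tq/2$. Also $B\ge p^{-10}$ everywhere, and $B\ge p^{10}$ when $\|h\|_2\ge1$. So equation 12 holds when $t=0$ or $\|h\|_2\ge1$.

Suppose it fails somewhere. By compactness there is a first time $t>0$ of failure, and a point $h$ with $\|h\|_2<1$ such that

$$u(h,t)=U(h,t),\qquad u(\cdot,t')\le U(\cdot,t')\quad\text{for all }t'\le t.$$

Write $B=B(h,t)$ and $G=\sqrt t\,Q^Tg$. The next three steps derive a contradiction.

**Step 4: the derivative in time.** For $t'<t$ let $r'$ attain $u(h,t')$. Then

$$U(h,t)-U(h,t')\le u(h,t)-u(h,t')\le\Psi_t(r')-\Psi_{t'}(r').$$

Divide by $t-t'$, and let $t'\uparrow t$ along a sequence on which $r'$ converges to some $r\in\mathcal K(h)$. By continuity $r$ attains $u(h,t)$, and $\partial_tU(h,t)\le\partial_t\Psi_t(r)$.

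Let $\mathcal E=\{\|g\|_2\le p^2\}$ and $\bar H=\mathbb E[1_{\mathcal E}H(r+G)]$. Markov's inequality gives $\mathbb P(\mathcal E^C)\le p^{-2}$, so $\mathcal E^C$ contributes at most 1 to equation 11. Therefore

$$(1+\varepsilon)n+\frac{\theta B}{2t_1}\le\operatorname{tr}(Q\bar HQ^T)+1.\tag{13}$$

**Step 5: second differences in space.** Fix a unit vector $\omega\perp h$. For $1\le j\le J$ let $r_j^\pm$ attain $u(h\pm\tau_j\omega,t)$. The midpoint of $r_j^+$ and $r_j^-$ lies in the convex set $\mathcal K(h)$, on which $r$ minimizes $\Psi_t$. Hence

$$\mathbb E\langle\nabla\Psi(r+G),\,r_j^++r_j^--2r\rangle\ge0.$$

Differentiation under the expectation is justified by convexity. Using $\Delta\ge0$, we obtain

$$\begin{aligned}\mathbb E\,\Delta(r_j^++G,\,r+G)&\le u(h+\tau_j\omega,t)+u(h-\tau_j\omega,t)-2u(h,t)\\&\le2B\big(e^{\theta\tau_j^2}-1\big)\le4\theta\tau_j^2B.\end{aligned}\tag{14}$$

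The second line uses $\|h\pm\tau_j\omega\|_2^2=\|h\|_2^2+\tau_j^2$ and $\theta\tau_j^2\le1/4$.

Now average the difference quotients:

$$b_\omega=\frac1J\sum_{j=1}^J\frac{r_j^+-r}{\tau_j}.$$

By the definition of $\mathcal K$, we have $Q^T\omega+b_\omega\in V$, and $b_\omega=D^T\beta_\omega$ for some $\beta_\omega$ with $\|\beta_\omega\|_\infty\le4/\tau_J=\eta$.

On $\mathcal E$, the values of $\Psi$ at $r+G$ and at each $r_j^++G$ are at most $p^{-18}+tp^4/2\le p^4$. Apply Lemma 4 at these points, take expectations and use equation 14. This gives

$$\|b_\omega\|_{\bar H}^2\le\frac{192\,\theta}{J^2}\cdot J\cdot4\theta B=\frac{768\,\theta^2B}J=:a^2.$$

**Step 6: the contradiction.** Let $\mu=\mathbb E[1_{\mathcal E}\sum_i\delta_{y_i}]$, where the $y_i$ are the vectors of Lemma 3 at the point $r+G$ and $\delta_y$ is a point mass. Then $\bar H=\int yy^Td\mu$ and $Q\bar HQ^T\preceq I$. By equation 7,

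$$\int\|Dy\|_1^2\,d\mu\le\ell^2\theta^2\Psi_t(r)=\ell^2\theta^2U(h,t)\le\ell^2\theta^2(1+B)=:\kappa.$$

By Step 5, Lemma 5 applies. Square its conclusion, using $(x+y)^2\le(1+\varepsilon/2)x^2+(3/\varepsilon)y^2$, to obtain

$$\operatorname{tr}(Q\bar HQ^T)\le\Big(1+\frac\varepsilon2\Big)n+\frac9\varepsilon\big(1+a^2n+\eta^2\kappa\big).$$

The definition of $t_1$ and equation 10 give

$$1+\frac9\varepsilon\le\frac{\varepsilon n}{10},\qquad\frac{9a^2n}\varepsilon=\frac{6912}{2^{15}}\cdot\frac{\theta B}{t_1}\le\frac{\theta B}{4t_1},$$

$$\frac{9\eta^2\kappa}\varepsilon\le\frac{\varepsilon n}{10}(1+B)\le\frac{\varepsilon n}{10}+\frac{\theta B}{4t_1}.$$

Adding these bounds,

$$\operatorname{tr}(Q\bar HQ^T)+1\le(1+0.7\varepsilon)n+\frac{\theta B}{2t_1}.$$

This contradicts equation 13, so equation 12 holds.

**Step 7: conclusion.** An even convex function is minimized at zero. Therefore

$$\mathbb E\,\Psi(\sqrt{t_1}\,Q^Tg)\le u(0,t_1)\le\frac{(1+\varepsilon)nt_1}2+p^{-5}.$$

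Put $\Lambda=4/\sqrt{t_1}$. On $\mathcal E$, equation 5 shows that the optimal decomposition $\sqrt{t_1}\,Q^Tg=D^TF+Q^T\xi$ has $\|F\|_\infty\le4$. Thus $g-\xi/\sqrt{t_1}\in\mathcal C_\Lambda$, and

$$\mathrm{dist}(g,\mathcal C_\Lambda)^2\le2\Psi(\sqrt{t_1}\,Q^Tg)/t_1.$$

Off $\mathcal E$ we use $0\in\mathcal C_\Lambda$ and $\mathbb E[\|g\|_2^21_{\mathcal E^C}]\le p^{-4}\,\mathbb E\|g\|_2^4\le3$. Together with equation 10, this gives

$$\mathbb E\,\mathrm{dist}(g,\mathcal C_\Lambda)^2\le(1+\varepsilon)n+4\le(1+2\varepsilon)n.$$

Since $\Lambda\le C\sqrt{n\log p/(\varepsilon\log n)}$, equation 9 follows. $\square$

## A.4 PROOFS OF LEMMA 2, THEOREM 1 AND COROLLARY 1

*Proof of Lemma 2.* Write $Z=\Gamma Q$ with $\Gamma$ standard Gaussian. Fix $\lambda>\lambda(m)$ and put $\tau=\varepsilon\sqrt N/32\ge1$. Let

$$S=\{Qx:\|Qx\|_2=1,\ \lambda\|Dx\|_1\le\tau\}.$$

For $h\in\mathcal C_\lambda$ and $v\in S$ we have $\langle h,v\rangle\le\tau$. So $\langle g,v\rangle\le\mathrm{dist}(g,\mathcal C_\lambda)+\tau$, and

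$$\mathbb E\sup_{v\in S}\langle g,v\rangle\le\sqrt m+\tau\le\sqrt N-3\tau.$$

By Gordon's theorem, $\|\Gamma v\|_2\ge2\tau-1\ge\tau$ on $S$ with probability at least $1-e^{-\tau^2/2}$. On this event, every $x$ with $\|Qx\|_2=1$ satisfies $\max\{\lambda\|Dx\|_1,\|Zx\|_2\}\ge\tau$. Use homogeneity, and let $\lambda\downarrow\lambda(m)$ along the resulting nested events. $\square$

*Proof of Theorem 1.* Let $m=(1+\varepsilon/2)n$, which is at most $(1-\varepsilon/4)N$. Equation 9 with $\varepsilon/4$ in place of $\varepsilon$ gives

$$\lambda(m)\le Cd_n\sqrt{n\log p/(\varepsilon\log n)}.$$

Insert this bound in Lemma 2. $\square$

*Proof of Corollary 1.* Put $x=\tilde\gamma-\gamma$. Both vectors are feasible in equation 1, so $\|Zx\|_2\le2\nu\sqrt N$. Let $S$ index the $s$ entries of $D\gamma$ of largest magnitude. From $\|D\tilde\gamma\|_1\le\|D\gamma\|_1$ we get

$$\|Dx\|_1\le2\|(Dx)_S\|_1+2\sigma_s(\gamma).$$

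The condition on $s$ then gives $\delta_N\|Dx\|_1\le\frac12\|Qx\|_2+2\delta_N\sigma_s(\gamma)$. Substitute both bounds in equation 2. $\square$

## A.5 PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* Let $Z$ collect the perturbations that the procedure chooses when every answer is zero. If $Zx=0$, the models with gradients $x$ and $-x$ both give these answers, so they receive the same estimate. One of the two errors is at least $\|Qx\|_2$. The supremum over $\|Dx\|_1\le1$ is $\rho(Z)\ge d_n$. $\square$

*Proof of Proposition 1.* On vectors of mean zero, $Z$ acts as $\Gamma D$. The grid Laplacian $D^TD$ has a unit eigenvector $v\perp1_p$ with eigenvalue $4\sin^2(\pi/(2\sqrt p))\le\pi^2/p$. Let $\mathcal Y=\{1_p,v\}^\perp$. The space $D\mathcal Y$ has dimension $p-2$.

Since $N\le p/2$, standard Gaussian matrix bounds give two facts with probability at least $1-2e^{-cp}$. The restriction of $\Gamma$ to $D\mathcal Y$ is onto, with least singular value at least $c\sqrt p$. Also $\|\Gamma Dv\|_2\le\sqrt p\,\|Dv\|_2\le\pi$.

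Hence some $y\in\mathcal Y$ satisfies $\Gamma Dy=\Gamma Dv$ and $\|Dy\|_2\le C/\sqrt p$. The vector $x=v-y$ lies in $\ker Z$, has $\|x\|_2\ge1$, and satisfies $\|Dx\|_1\le\sqrt{2p}\,\|Dx\|_2\le C$. $\square$
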